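# Recurrent Event ODE Models with Stratum-Specific Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ordinary differential equation (ODE) model of Meng, Tang, Xu and Zhu, the mean number of recurrent events solves $\mu'=\alpha(t)e^{x^\top\beta}q(\mu)$. This paper asks which known links $q$ allow root-$n$ estimation of $\beta$ when each of $n$ strata of fixed size has its own unknown baseline $\alpha$. We assume bounded covariates and cumulative baselines, a nondegenerate design, and subjects that are independent given their baseline.

For conditionally Poisson processes with distinct linear predictors within each stratum, we prove that the Box–Cox link with exponent $\rho>0$ allows root-$n$ estimation if and only if $\rho$ is rational. For irrational $\rho$ the rate fails at every stratum size, even with smooth baselines and uncensored event times. The rate $\sqrt{\log n/n}$ remains attainable if the baselines are bounded away from zero and infinity.

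We also consider matched pairs for which only the means are modeled. If the difference of the linear predictors has a continuous distribution, an analytic link allows root-$n$ estimation if and only if $q(u)\propto(1+\kappa u)^m$ with $m\in\{0,1,2\}$. In each of these root-$n$ cases we construct an explicit, asymptotically normal estimator.

## 1 Introduction

Recurrent events are often recorded in small groups. Examples include infections in siblings, readmissions of matched patients, and failures of machines at one site. Members of a group share an environment that changes over time and may be related to their covariates and follow-up. Stratification accounts for this by giving each group its own baseline.

For the Cox-type model (Andersen and Gill, 1982), these baselines cancel from within-group comparisons. This underlies the matched-pair analysis of Holt and Prentice (1974) and the fixed-effects count regressions of Hausman et al. (1984) and Wooldridge (1999). Transformation models relax proportionality (Lin et al., 2001; Zeng and Lin, 2006; Bellach and Kosorok, 2026). Following Tang et al. (2023), Meng et al. (2025) express such models through an ODE for the mean, with a link $q$ that lets the rate depend on the accumulated mean. These transformation models have a common baseline, possibly combined with parametric random effects (Zeng and Lin, 2007). To our knowledge, it has not been asked which links keep the Cox model's ability to accommodate a new baseline in every small stratum.

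The closest results concern binary panels with a scalar fixed effect. Chamberlain (2010) showed that, with two responses, the information for the slope vanishes unless the link is logistic. Davezies et al. (2023) found further links that work with three or more responses. Bonhomme (2012) developed the general principle of seeking moment conditions free of the fixed effect. In our problem the fixed effect is a function and the responses are point processes. An impossibility proof must therefore exclude moment conditions that depend on arbitrarily many event times.

We answer the question in two settings. For conditionally Poisson processes, the answer within the Box–Cox family is arithmetic: the root-$n$ rate is attainable exactly at rational exponents. At an irrational exponent, no nonzero square-integrable statistic of a stratum has mean zero under all baselines, although one function drives all the processes in the stratum. We prove this by continuing the baseline into the complex plane and winding it around the branch points of the ODE solution. For matched pairs with unspecified within-subject dependence, we classify all analytic links and find exactly three families.

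Section 2 defines the models, Section 3 constructs the estimators, and Section 4 states the results with their conditions. Section 5 discusses what remains open. Proofs are in the Supplemental Materials.

## 2 Model Setup

We observe $n$ independent and identically distributed strata, each with $k\ge2$ subjects. Subject $j$ has covariates $X_j\in\mathbf R^d$, an observed censoring time $C_j\le\tau$, and a counting process $N_j$ observed on $[0,C_j]$. Write $X=(X_j)$, $C=(C_j)$ and $C_{jl}=C_j\wedge C_l$.

Each stratum has an unobserved continuous baseline $\alpha\ge0$, which may depend arbitrarily on $(X,C)$. Given $(X,C,\alpha)$, the processes $N_1,\dots,N_k$ are independent, and their means solve
$$
\mu_j'(t)=\alpha(t)\exp(X_j^\top\beta)\,q(\mu_j(t)),\qquad \mu_j(0)=0. \tag{1}
$$
The link is known and normalized by $q(0)=1$. With $A(t)=\int_0^t\alpha$ and $F(u)=\int_0^u1/q$, equation (1) becomes
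$$
F(\mu_j(t))=\exp(X_j^\top\beta)A(t).
$$

In the **Poisson model**, each $N_j$ is conditionally a non-homogeneous Poisson process. In the **mean model**, dependence within a subject is unspecified, as in Meng et al. (2025).

The Cox-type link is $q=1$, and the logarithmic links are $q(u)=e^{-ru}$ with $r>0$. The Box–Cox links are
$$
q(u)=(1+\rho u)^{1-1/\rho},\qquad\text{for which}\qquad
\mu_j=\frac{(1+e^{X_j^\top\beta}A)^\rho-1}{\rho},\qquad \rho>0. \tag{2}
$$

## 3 Pairwise Pseudo-Likelihood Estimation

Suppose that we can find statistics $M_{jl}$ with
$$
E[M_{jl}\mid X,C,\alpha]=\exp(X_j^\top\beta)D_{jl},\qquad D_{jl}=D_{lj}\ge0. \tag{3}
$$
Let $\pi_{jl}(b)=e^{X_j^\top b}/(e^{X_j^\top b}+e^{X_l^\top b})$, and let $P_n$ denote the average over strata. We estimate $\beta$ by maximizing
$$
\ell_n(b)=P_n\sum_{j\ne l}M_{jl}\log\pi_{jl}(b) \tag{4}
$$
over the parameter set $\mathcal B$. The corresponding estimating function is $U(b)=\sum_{j\ne l}M_{jl}\pi_{lj}(b)(X_j-X_l)$.

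### 3.1 Exact Pair Statistics

In the mean model, let $q(u)=(1+\kappa u)^m$. Conditional independence gives (3) for the following choices.

| $m$ | $M_{jl}$ | $D_{jl}$ |
|---|---|---|
| $0$ | $N_j(C_{jl})$ | $A(C_{jl})$ |
| $1$ | $\int_0^{C_{jl}}\{1+\kappa N_l(t-)\}\,dN_j(t)$ | $\int_0^{C_{jl}}q(\mu_j)q(\mu_l)\,dA$ |
| $2$ | $N_j(C_{jl})\{1+\kappa N_l(C_{jl})\}$ | $\{A(1+\kappa\mu_j)(1+\kappa\mu_l)\}(C_{jl})$ |

The last row uses $F(u)=u/(1+\kappa u)$. With $\kappa=-1$ and at most one event per subject, the last two rows recover the paired partial likelihood and the conditional logit of Rasch (1960).

In the Poisson model, more links are available. An *exponential polynomial* $f$ is a finite linear combination of terms $u^re^{\lambda u}$ with integers $r\ge0$. Define $\tilde f(N)$ by replacing each term with $(N)_r(1+\lambda)^{N-r}$, where $(N)_r$ is the falling factorial and the term is zero for $N<r$. It is classical that $E\tilde f(N)=f(\mu)$ when $N$ is Poisson with mean $\mu$.

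If $q=q_1/q_2$ is a ratio of positive exponential polynomials, take
$$
M_{jl}=\int_0^{C_{jl}}\tilde q_2(N_j(t-))\,\tilde q_1(N_l(t-))\,dN_j(t). \tag{5}
$$
Its conditional mean is $\int_0^{C_{jl}} q_2(\mu_j)q_1(\mu_l)\,d\mu_j$. By (1), identity (3) holds with $D_{jl}=\int_0^{C_{jl}}q_1(\mu_j)q_1(\mu_l)\,dA$.

For example, write $N=N_j(C_{jl})$. The logarithmic links give $M_{jl}=\{(1+r)^N-1\}/r$. The Box–Cox link with $\rho=1/2$, used in the simulations of Meng et al. (2025), gives $M_{jl}=N(N+3)/4$.

### 3.2 Approximate Pair Statistics

For a general link in the Poisson model, choose polynomials $F_n$ converging uniformly to $F$ on the range of the means. Let them converge slowly enough that $E\tilde F_n(N)^2=o(n)$ uniformly over that range. Denote by $\check\beta_n$ the maximizer of (4) with $M_{jl}=\tilde F_n(N_j(C_{jl}))$.

If $q$ is analytic at zero, we can instead use early follow-up, as in the identification argument of Elbers and Ridder (1982). Set $h=1/\log n$, and let $T_n$ be the Taylor polynomial of $F$ of degree $m_n=\lceil\log n/\log\log n\rceil$. Denote by $\bar\beta_n$ the maximizer of (4) with $M_{jl}=h^{-1}\tilde T_n(N_j(h\wedge C_{jl}))$.

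### 3.3 Rational Box–Cox Exponents

Let $\rho=a/a'$ with positive integers $a,a'$. Put $y_j=1+e^{X_j^\top\beta}A$, so that $y_j^a=(1+\rho\mu_j)^{a'}$. Define
$$
R(c;\mu_j,\mu_l)=(c-1)^{a-1}\prod_{\zeta^a=1}\big\{(c\zeta y_l+1-c)^a-y_j^a\big\}. \tag{6}
$$
The product is unchanged when $y_l$ is multiplied by an $a$-th root of unity. Hence $R$ is a real polynomial in $(c,\mu_j,\mu_l)$. It vanishes at $c=e^{(X_j-X_l)^\top\beta}$, since then $y_j=cy_l+1-c$.

Replace the powers of the means by falling factorials to obtain $\tilde R$, and set
$$
U(b)=\sum_{j<l}(X_j-X_l)\,\tilde R\big(e^{(X_j-X_l)^\top b};N_j(C_{jl}),N_l(C_{jl})\big). \tag{7}
$$
The estimator is the zero of $P_nU$ in $\mathcal B$ nearest to $\check\beta_n$, or $\check\beta_n$ if there is none. Turning a polynomial relation among parameters into an unbiased estimator of zero is an old device for exponential families (Linnik, 1968).

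## 4 Asymptotic Results

The law of $(X,C)$ is held fixed. We use the following conditions.

- **(C1)** $\beta_0$ is interior to the compact convex set $\mathcal B$, and $X$ is bounded.
- **(C2)** For some $\tau_0\in(0,\tau]$, the matrix $E\sum_{j<l}(X_j-X_l)^{\otimes2}1\{C_{jl}\ge\tau_0\}$ is nonsingular.
- **(C3)** For constants $0<\underline A<\overline A$, all baselines satisfy $A(\tau_0)\ge\underline A$ and $A(\tau)\le\overline A$. The link is positive and continuous on an interval $[0,\bar\mu]$ with $F(\bar\mu)>\overline A\sup_{x,b}e^{x^\top b}$, where the supremum is over the covariate support and $\mathcal B$. In the mean model, $E[N_j(\tau)^2\mid X,C,\alpha]\le K_0$ for a fixed $K_0\ge(\bar\mu+2)^2$.
- **(C4)** The predictors $X_1^\top\beta_0,\dots,X_k^\top\beta_0$ are almost surely distinct.

Conditions (C1)–(C3) place no smoothness bound on the baselines. Condition (C4) holds, for example, for treated–control pairs with a nonzero treatment effect and no other covariates.

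**Theorem 1 (Consistency and convergence rate).** *Assume the Poisson model and (C1)–(C3).*

*(i) The estimator $\check\beta_n$ is consistent, uniformly over the model.*

*(ii) If $q$ is analytic at zero and all baselines lie between two fixed positive constants, then $E\|\bar\beta_n-\beta\|=O(\sqrt{\log n/n})$ uniformly.*

We call $\beta$ **root-$n$ estimable** at $\beta_0$ if some estimators $\hat\beta_n$ and some neighborhood $V$ of $\beta_0$ satisfy
$$
\lim_{L\to\infty}\limsup_{n\to\infty}\ \sup_{P:\,\beta\in V}P\big(\sqrt n\|\hat\beta_n-\beta\|>L\big)=0, \tag{8}
$$
where $P$ ranges over the model.

**Theorem 2 (Asymptotic normality).** *Assume (C1)–(C3) and one of the following:*

*(a) the mean model, with $q(u)=(1+\kappa u)^m$ and $m\in\{0,1,2\}$;*

*(b) the Poisson model, with $q$ a ratio of exponential polynomials that are positive on $[0,\bar\mu]$;*

*(c) the Poisson model and (C4), with a Box–Cox link whose exponent is rational.*

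*Then the corresponding estimator of Section 3.1 or 3.3 satisfies (8). Under each law with coefficient $\beta_0$,*
$$
\sqrt n(\hat\beta_n-\beta_0)\to_d N(0,J^{-1}\Omega J^{-1}),\qquad J=E\nabla U(\beta_0),\quad\Omega=EU(\beta_0)^{\otimes2}.
$$

The next two theorems give converses. They also apply to any scalar function $\theta(\beta)$ with nonzero gradient at $\beta_0$, such as one coefficient or a ratio of two. We say that the root-$n$ rate **fails in every direction** if, for every such $\theta$, every estimator $\hat\theta_n$, every neighborhood $V$ and every $L$,
$$
\liminf_{n\to\infty}\ \sup_{P:\,\beta\in V}P\big(\sqrt n|\hat\theta_n-\theta(\beta)|>L\big)\ge\tfrac12. \tag{9}
$$

Fix any integer $s_0\ge0$. Let $\mathcal A$ be a closed ball of positive radius in $C^{s_0}[0,\tau]$, with smooth center $\alpha_0$, whose members are positive and satisfy (C3). Let $\Pi$ be a probability measure with support $\mathcal A$.

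**Theorem 3 (Box–Cox links).** *Assume the Poisson model with link (2), conditions (C1)–(C4), and any fixed $k\ge2$. Then $\beta$ is root-$n$ estimable at $\beta_0$ if and only if $\rho$ is rational. For irrational $\rho$, the root-$n$ rate fails in every direction, even if all baselines lie in $\mathcal A$ and there is no censoring.*

For irrational $\rho$ and baselines in $\mathcal A$, the optimal rate is therefore slower than $n^{-1/2}$, by a factor of at most $\sqrt{\log n}$.

The dichotomy also appears in the information bound. Take uncensored data with $\alpha\sim\Pi$ independent of $X$, and fix a vector $e\ne0$. Let $I_e(\rho)$ be the infimum of the Fisher information at $t=0$ over the paths
$$
\beta=\beta_0+te,\qquad \alpha\mid X\sim\{1+th(X,\alpha)\}\,\Pi(d\alpha), \tag{10}
$$
where $h$ is bounded and $E[h\mid X]=0$.

**Corollary (Efficient information).** *Under the conditions of Theorem 3, $I_e(\rho)$ is positive at every rational $\rho>0$ and zero at every irrational one. It is continuous exactly at the irrationals.*

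In particular, the variance bound diverges along any sequence of rational exponents approaching an irrational number.

**Theorem 4 (Unspecified dependence).** *Assume the mean model with $k=2$ and (C1)–(C3). Let $q$ be analytic on a neighborhood of $[0,\bar\mu]$ and not of the form $(1+\kappa u)^m$ with $m\in\{0,1,2\}$. There is a finite set $E_q$, depending only on $q$, with the following property. If $e^{(X_2-X_1)^\top\beta_0}\notin E_q$ almost surely, then the root-$n$ rate fails in every direction, even if all baselines lie in $\mathcal A$. For the logarithmic links, and for the Box–Cox links with $\rho\ne1$, one can take $E_q=\{1\}$.*

When $(X_2-X_1)^\top\beta_0$ has a continuous distribution, Theorems 2(a) and 4 classify all analytic links.

## 5 Conclusion

With a common baseline, Meng et al. (2025) need the Poisson process only as a working model. With a separate baseline for every pair, the Poisson assumption decides which links allow root-$n$ estimation. Under (C1)–(C4), it admits every rational Box–Cox exponent, whereas the mean model admits only $\rho=1$. The lower bounds also apply when the link is unknown, provided that its class contains a link covered by them.

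We have not determined the exact minimax rates where root-$n$ estimation fails, and we do not claim that our estimators are efficient. Their finite-sample behavior is not studied here. Two classifications also remain open: all analytic links in the Poisson model, and strata of three or more subjects in the mean model.

## Supplemental Materials

Throughout, $K$ denotes a constant that may change from line to line.

### S1 Proofs of Theorems 1 and 2

**Lemma 1.** *Suppose that (3) holds up to an error bounded by $b_n$, that $EM_{jl}^2\le v_n$, and that $K^{-1}1\{C_{jl}\ge\tau_0\}\le D_{jl}\le K$. Then the maximizer of (4) satisfies $E\|\hat\beta_n-\beta\|\le K(b_n+\sqrt{v_n/n})$.*

*Proof.* Put $\ell(b)=E\sum_{j\ne l}e^{X_j^\top\beta}D_{jl}\log\pi_{jl}(b)$. The weight $e^{X_j^\top\beta}D_{jl}\pi_{lj}(\beta)$ is symmetric in $j,l$, so $\nabla\ell(\beta)=0$. By (C1) and (C2), $-\nabla^2\ell\ge\lambda I$ on $\mathcal B$ for a constant $\lambda>0$.

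Let $\Delta_n=\sup_{\mathcal B}\|\nabla\ell_n-\nabla\ell\|$. Then
$$
0\le\ell_n(\hat\beta_n)-\ell_n(\beta)\le-\tfrac\lambda2\|\hat\beta_n-\beta\|^2+\Delta_n\|\hat\beta_n-\beta\|.
$$
The bias contributes at most $Kb_n$ to $\Delta_n$. Sobolev's inequality, on a ball containing $\mathcal B$, bounds the centered part by the $L_2$ norms of finitely many of its derivatives. Each derivative has variance at most $Kv_n/n$. Hence $E\Delta_n\le K(b_n+\sqrt{v_n/n})$. ∎

*Proof of Theorem 1.* For (i), apply Lemma 1 with $D_{jl}=A(C_{jl})$, $b_n\to0$ and $v_n=o(n)$.

For (ii), take $D_{jl}=A(h\wedge C_{jl})/h$. The count $N=N_j(h\wedge C_{jl})$ has conditional mean $\mu\le Kh$. The $r$-th Taylor coefficient of $F$ is bounded by $K^r$, so $b_n\le K(Kh)^{m_n}=n^{-1+o(1)}$. Conditionally,
$$
E(N)_r^2=\sum_{i=0}^r\binom ri^2i!\,\mu^{2r-i}\le\mu^r(r+\mu)^r.
$$
Since $hm_n\to0$, for large $n$ we have
$$
\|\tilde T_n(N)\|_2\le\sum_{r=1}^{m_n}(Khr)^{r/2}\le\sum_{r\ge1}(Khr)^{1/2}2^{1-r}=O(h^{1/2}).
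$$
Thus $v_n=O(\log n)$, and Lemma 1 applies. ∎

*Proof of Theorem 2.* In cases (a) and (b), Lemma 1 applies with $b_n=0$ and bounded $v_n$. This gives (8).

In case (c), $EU(\beta)=0$. At the true value of $c$, the factor with $\zeta=1$ in (6) vanishes, so
$$
\partial_cR=a\,y_j^{a-1}(y_l-1)(c-1)^{a-1}\prod_{\zeta\ne1}\{(c\zeta y_l+1-c)^a-y_j^a\}.
$$
For $\zeta\ne1$, the strict triangle inequality shows that $|c\zeta y_l+1-c|$ is less than $y_j$ when $c<1$ and greater than $y_j$ when $c>1$. For $c\ne1$, each conjugate pair of roots therefore contributes a positive factor. If $a$ is even, the remaining root $\zeta=-1$ contributes the sign of $c-1$, as does $(c-1)^{a-1}$. Hence $\partial_cR\ge0$, with strict inequality when $c\ne1$ and $y_l>1$.

For $\delta>0$ and $\beta$ near $\beta_0$, compactness bounds $\partial_cR$ away from zero on the event
$$
\{C_{jl}\ge\tau_0,\ |(X_j-X_l)^\top\beta_0|\ge\delta\}.
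$$
Taking $\delta$ small and using (C2) and (C4), we obtain, uniformly for such $\beta$,
$$
E\nabla U(\beta)=E\sum_{j<l}(X_j-X_l)^{\otimes2}\,c\,\partial_cR\ge\lambda I.
$$

The function $U$ and its derivatives are bounded by polynomials in the counts. So, with probability tending to one uniformly, $P_n\nabla U\ge\lambda I/2$ on a ball of fixed radius about $\beta$. Since $P_nU(\beta)=O_p(n^{-1/2})$ uniformly, $P_nU$ then has exactly one zero in this ball, at distance $O_p(n^{-1/2})$ from $\beta$. By Theorem 1(i), this is the zero selected. This proves (8).

In all three cases, a Taylor expansion of $P_nU(\hat\beta_n)=0$ and the central limit theorem give the normal limit. ∎

### S2 From Completeness to a Lower Bound

The next lemma is the standard link between completeness and zero information (compare Chamberlain, 2010; Bonhomme, 2012).

For lower bounds we may reveal the uncensored data $O$ and take $C$ independent of $(\alpha,O)$ given $X$. Let $f_\beta(O\mid X,\alpha)$ be the conditional density in a submodel, and let $P_0$ be the law with $\beta=\beta_0$ and $\alpha\sim\Pi$ independent of $X$. In both submodels used below, the first two $\beta$-derivatives of $\log f_\beta$ are bounded by $K(1+N_\bullet)$ near $\beta_0$. Here $N_\bullet$ is the total count, which has all exponential moments.

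Call the submodel **complete at $x$** if the only $\psi\in L_2(P_0(\cdot\mid x))$ with $E[\psi(O)\mid x,\alpha]=0$ for $\Pi$-almost every $\alpha$ is $\psi=0$.

**Lemma 2.** *If the submodel is complete at almost every $x$, then the Fisher information of the paths (10) has infimum zero for each $e$, and (9) holds.*

*Proof.* For bounded $h$, put $Th=E[h(X,\alpha)\mid X,O]$. A function $\psi(X,O)$ orthogonal to every $Th$ satisfies $E[\psi\mid X,\alpha]=0$. By completeness, the range of $T$ is therefore dense among square-integrable functions of $(X,O)$.

Let $S=E[e^\top\partial_\beta\log f_{\beta_0}\mid X,O]$, and choose $h$ with $\|S+Th\|_2\le\varepsilon$. Since $E[S\mid X]=0$, replacing $h$ by $h-E[h\mid X]$ does not increase this norm. Along (10), the law $P_t$ of $(X,O)$ satisfies
$$
\frac{dP_t}{dP_0}=E\Big[(1+th)\frac{f_{\beta_0+te}}{f_{\beta_0}}\,\Big|\,X,O\Big]=1+t(S+Th)+O_{L_2}(t^2).
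$$
The Fisher information is thus at most $\varepsilon^2$.

Now choose $e$ with $e^\top\nabla\theta(\beta_0)=1$, and set $t=3L/\sqrt n$. For large $n$, the two values of $\theta$ differ by more than $2L/\sqrt n$, while
$$
\chi^2(P_t^n,P_0^n)\le e^{9L^2\varepsilon^2}-1+o(1).
$$
The two error probabilities sum to at least one minus the total variation distance. Letting $\varepsilon\to0$ gives (9). ∎

### S3 Proofs of Theorem 3 and the Corollary

The rational case is Theorem 2(c). Let $\rho$ be irrational, and fix $x$ with distinct $c_j=e^{x_j^\top\beta_0}$. By Lemma 2, it suffices to prove completeness at $x$.

Put $z_j=-1/c_j$ and $z_0=0$, and order the subjects so that $z_0>z_1>\dots>z_k$. By (2), $d\mu_j$ is a positive constant times $dY_j$, where $Y_j=(A-z_j)^\rho$.

List the events of a stratum in time order, and record their subjects as a word $w\in\{1,\dots,k\}^r$. For square-integrable $\psi$, the Poisson likelihood gives $E[\psi\mid x,\alpha]=e^{-\sum_j\mu_j(\tau)}\Psi(Y)$, where
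$$
\Psi(Y)=\sum_{r\ge0}\sum_{|w|=r}\int_{t_1<\dots<t_r}\psi_w(t_1,\dots,t_r)\,dY_{w_1}(t_1)\cdots dY_{w_r}(t_r). \tag{11}
$$
The positive constants have been absorbed into the kernels. The intensities are bounded above and below over $\mathcal A$, so $\sum_{|w|=r}\|\psi_w\|_2^2\le K^{r+1}$.

Call any functional of the form (11) with such a bound a **series**. Its terms are weighted versions of the iterated integrals of Chen (1957). We use three properties.

- By Cauchy–Schwarz, the term of degree $r$ is at most $K^{(r+1)/2}\|\dot Y\|_2^r/\sqrt{r!}$. A series is therefore an entire function of $\dot Y\in L_2([0,\tau];\mathbf C^k)$.
- By the same estimate, fixing the path on $[0,s]$ leaves a series on $[s,\tau]$.
- A series that vanishes identically has zero kernels. To see this, take $\dot Y=\sum_i\xi_i1_{I_i}e_{w_i}$ for ordered disjoint intervals $I_i$ and coordinate vectors $e_j$, and extract the coefficient of $\xi_1\cdots\xi_r$.

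Suppose that $\Psi(Y)=0$ for $\Pi$-almost every baseline. By continuity this holds throughout $\mathcal A$. We show that $\Psi\equiv0$.

**Step 1: complex baselines.** Consider complex paths $A$ with $A(0)=0$ and $\dot A\in L_2$ that avoid $z_1,\dots,z_k$. They form an open set, which is connected because the paths $A(\cdot\wedge s)$ join $A$ to zero. Define $(A-z_j)^\rho$ by continuation along the path. Then $A\mapsto\Psi(Y)$ is holomorphic.

All its derivatives at the center of $\mathcal A$ vanish in real smooth directions, and these directions have dense complex span. Hence $\Psi(Y)=0$ for all such complex paths.

**Step 2: winding around the branch points.** An **itinerary** consists of a real, Lipschitz, piecewise monotone function $A$ and piecewise constant complex **multipliers** $\lambda_1(t),\dots,\lambda_k(t)$ such that, for each $j\ge1$:

- the set $\{t:A(t)=z_j\}$ is a finite union of intervals of positive length, called stops;
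- $|A-z_j|^\rho$ is Lipschitz;
- $\lambda_j$ changes only during stops at $z_j$.

Its path is $Y_j=\lambda_j|A-z_j|^\rho$. Any finite sequence of moves and stops fits into any time interval, provided that $A$ approaches and leaves each $z_j$ like a high power of time.

*Claim: $\Psi(Y)=0$ for every itinerary with $A(0)=0$ and initial multipliers equal to one.*

For small $\varepsilon$, the set $\{|A-z_j|\le\varepsilon\}$ consists of one interval around each stop at $z_j$. On that interval, replace $A$ by uniform motion on the circle $|A-z_j|=\varepsilon$, from the entry point to the exit point, with $\nu$ additional full turns. During a stop that contains $\tau$, stay at the entry point. Step 1 applies to the modified path.

Outside these intervals, the modified $Y$ is the path of an itinerary. At each stop its multiplier $\lambda_j$ acquires a factor $e^{2\pi\mathrm i\rho\nu}$ if $A$ turns back, or $e^{2\pi\mathrm i\rho(\nu+1/2)}$ if $A$ crosses $z_j$. Inside the intervals, the modified $\dot Y$ tends uniformly to zero as $\varepsilon\to0$, because the stops have positive length. The modified $\dot Y$ therefore converges in $L_2$ to that of the itinerary, which proves the claim for these multipliers.

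The integer $\nu$ can be chosen separately at each stop. Since $\rho$ is irrational, the resulting vectors of successive multiplier values are dense in a torus. The quantity $\Psi(Y)$ is entire in this vector, and an entire function vanishing on the torus is zero. This proves the claim. Irrationality is used only here.

**Step 3: itineraries determine a series.**

*Claim: a series $\Phi$ on $[s,\tau]$ is zero if it vanishes on all itineraries starting at $z_k$ with zero multipliers.*

Scaling all multipliers separates the homogeneous terms. We may therefore assume that $\Phi$ has a single degree $r$, with kernels again denoted by $\psi_w$. We use induction on $r$, simultaneously for all $s$. The case $r=0$ is immediate.

For fixed $r$, we prove the following statement successively for $p=0,\dots,r$.

> $(H_p)$: The kernel $\psi_w$ depends neither on $t_1,\dots,t_p$ nor on the order of $w_1,\dots,w_p$.

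Statement $(H_0)$ is empty. Assume $(H_{p-1})$. Fix $t\in(s,\tau)$ and a multi-index $\mathbf m$ with $|\mathbf m|=p$, and put $\mathcal S=\{j:m_j>0\}$. A **loop** is an itinerary on $[s,t]$ that starts and ends at $z_k$ with zero multipliers.

Scale coordinate $j$ of a loop by $\xi_j$, and follow the loop by an arbitrary itinerary from its final state. The coefficient of $\xi^{\mathbf m}$ in $\Phi$ is a series of degree $r-p$ on $[t,\tau]$ that vanishes on all these continuations. By induction on the degree, its kernels are zero.

Fix a word $w''$ of length $r-p$ and a bounded test function $\varphi$ of its ordered times $t''$ in $(t,\tau)$. For $j\in\mathcal S$, define
$$
g_j(u)=\int\psi_{v\,j\,w''}(\,\cdot\,,u,t'')\,\varphi(t'')\,dt'',
$$
where $v$ is any word with letter counts $\mathbf m-e_j$. By $(H_{p-1})$, this is a well-defined, locally integrable function on $(s,t)$.

Since $Y(s)=0$, the unweighted iterated integrals up to time $u$, summed over all words with letter counts $\mathbf n$, equal $Y(u)^{\mathbf n}/\mathbf n!$. The vanishing of the kernels thus says that every loop satisfies
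$$
\sum_{j\in\mathcal S}\int_s^t g_j(u)\,m_j\,Y(u)^{\mathbf m-e_j}\,dY_j(u)=0. \tag{12}
$$
The integrand is zero while any multiplier indexed by $\mathcal S$ is zero. While all of them equal one, it is
$$
\rho\,W(A)\sum_{j\in\mathcal S}\frac{m_jg_j(u)}{A-z_j}\,dA,\qquad W(z)=\prod_{j\in\mathcal S}|z-z_j|^{\rho m_j}.
$$

*Each $g_j$ is constant.* Choose $l\in\mathcal S$, a point $z$ near $z_l$, and common Lebesgue points $u_1<u_2$ of the $g_j$. Use the following loop. Switch the multipliers in $\mathcal S$ to one, with $\lambda_l$ last. Move from $z_l$ to $z$ in a short interval at $u_1$, and return in a short interval at $u_2$. Then switch the multipliers to zero, with $\lambda_l$ first.

Shrinking the two intervals by rescaling time in (12) gives
$$
\sum_{j\in\mathcal S}m_j\{g_j(u_1)-g_j(u_2)\}\int_{z_l}^z\frac{W(y)}{y-z_j}\,dy=0.
$$
Differentiate in $z$. The functions $1/(z-z_j)$ are linearly independent, so $g_j(u_1)=g_j(u_2)$.

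*The constants are equal.* Subtracting a common constant from the $g_j$ preserves (12), because $dY^{\mathbf m}$ integrates to zero over a loop. We may therefore assume that $\sum_j m_jg_j=0$. If $|\mathcal S|=1$, there is nothing more to prove. Otherwise,
$$
\sum_{j\in\mathcal S}\frac{m_jg_j}{z-z_j}=\frac{Q(z)}{\prod_{j\in\mathcal S}(z-z_j)},\qquad\deg Q\le|\mathcal S|-2.
$$

Let $z_l,z_{l'}$ be consecutive among the points indexed by $\mathcal S$. Switch $\lambda_l$ on last, travel to $z_{l'}$, and switch $\lambda_{l'}$ off first. Equation (12) becomes
$$
\int_{z_l}^{z_{l'}}\frac{W(z)}{\prod_{j\in\mathcal S}(z-z_j)}\,Q(z)\,dz=0.
$$
The weight is integrable and has constant sign. The real and imaginary parts of $Q$ therefore each have a zero in every one of the $|\mathcal S|-1$ open gaps. Hence $Q=0$, and all the adjusted $g_j$ vanish. This argument is an elementary case of the nonvanishing of hypergeometric period determinants (Varchenko, 1989).

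Letting $t$ and $\varphi$ range over countable dense sets proves $(H_p)$. Finally, $(H_r)$ says that $\Phi$ is a polynomial in $Y(\tau)$. An itinerary can end at any value of $Y(\tau)\in\mathbf C^k$, so $\Phi=0$. This proves the claim.

**Step 4: removing the initial journey.** An **$l$-prefix** is the restriction to $[0,s]$, with $s<\tau$, of an itinerary of the following kind. The multipliers start at one, and $A$ decreases from $0$, first reaching $z_l$ at time $s$. On the way, $\lambda_1,\dots,\lambda_{l-1}$ are switched to zero. The $0$-prefix is the empty path, with $s=0$.

We show by downward induction on $l$ that $\Psi$ vanishes on every $l$-prefix followed by an arbitrary $\dot Y\in L_2([s,\tau];\mathbf C^k)$. For $l=k$, this follows from Steps 2 and 3.

Assume the statement for $l$, and take an $(l-1)$-prefix ending at $s$. Choose an even integer $\nu$ with $\nu\rho>1$, and let $s+2\varepsilon<\tau$. On $[s,s+2\varepsilon]$, put
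$$
\vartheta(t)=\{(t-s-\varepsilon)_+/\varepsilon\}^\nu,\qquad A_\zeta=z_l+(z_{l-1}-z_l)(1-\zeta\vartheta)^\nu.
$$
Extend the prefix by
$$
Y_j=0\ \ (j<l),\qquad Y_l=(z_{l-1}-z_l)^\rho(1-\zeta\vartheta)^{\nu\rho},\qquad Y_j=(A_\zeta-z_j)^\rho\ \ (j>l),
$$
with $\arg(1-\zeta\vartheta)\in[-\pi,0]$ and principal powers for $j>l$. After time $s+2\varepsilon$, use any fixed $\dot Y$. Call the resulting value of the series $G(\zeta)$.

For small $\delta$, the function $G$ is holomorphic on the rectangle $0<\operatorname{Re}\zeta<2$, $0<\operatorname{Im}\zeta<\delta$, and continuous on its closure. Indeed, $\dot Y_l$ is jointly continuous in $(t,\zeta)$ because $\nu\rho>1$. For $j>l$, the number $A_\zeta-z_j$ has positive real part when $\delta$ is small, because $\nu$ is even.

For real $\zeta\in(1,2)$, the path is an $l$-prefix up to the time at which $\vartheta=1/\zeta$. Thus $G$ vanishes on $(1,2)$. Schwarz reflection and the identity theorem give $G\equiv0$, and in particular $G(0)=0$.

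At $\zeta=0$, the path is constant on $[s,s+2\varepsilon]$. Letting $\varepsilon\to0$ proves the statement for $l-1$.

The case $l=0$ is $\Psi\equiv0$. Hence $\psi=0$, and Theorem 3 follows from Lemma 2. ∎

*Proof of the Corollary.* At irrational $\rho$, completeness and Lemma 2 give $I_e(\rho)=0$.

At rational $\rho$, take $U$ from (7) and differentiate $E_tU(\beta_0+te)=0$ along (10). This gives $E[U(\beta_0)(S+Th)]=-Je$. By Cauchy–Schwarz,
$$
I_e(\rho)\ge\|Je\|^2/E\|U(\beta_0)\|^2>0.
$$

For fixed $h$, the Fisher information is continuous in $\rho$ by dominated convergence. Its integrand is bounded by $K^{1+N_\bullet}$ relative to unit-rate Poisson processes, locally uniformly in $\rho$. The infimum $I_e$ is therefore upper semicontinuous, and hence continuous at its zeros. It is discontinuous elsewhere because its zeros are dense. ∎

### S4 Proof of Theorem 4

Write $\phi_c=F^{-1}(cF)$, so that $\mu_2=\phi_c(\mu_1)$ when $c=e^{(X_2-X_1)^\top\beta}$.

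**Step 1: the exceptional set.** Put $\eta_c=\phi_c''/\phi_c'$. Let $E_q$ be the set of $c>0$ for which
$$
\eta_c\eta_c''=2(\eta_c')^2 \tag{13}
$$
holds near $u=0$. The analytic solutions of (13) are zero and the reciprocals of affine functions.

For $c\notin E_q$, the functions
$$
1,\qquad\phi_c(u),\qquad\phi_c'(u),\qquad u\phi_c'(u) \tag{14}
$$
are linearly independent near zero. Indeed, differentiating a nontrivial linear relation shows that $\eta_c$ is a constant divided by a nonzero affine function.

The Taylor coefficients of $\phi_c/c$ are polynomials in $c$. Its linear coefficient is one, and at $c=0$ the series is that of $F$. The Taylor coefficients of $\eta_c$ are therefore polynomials in $c$, and $\eta_0=F''/F'=-q'/q$.

If $E_q$ were infinite, (13) would hold for all $c$, including $c=0$. This forces $q=(1+\kappa u)^m$ or $q=e^{\kappa u}$. By assumption, $\kappa\ne0$ and $m\notin\{0,1,2\}$. For these two families, direct calculation gives, respectively,
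$$
\eta_c=\frac{m\kappa(c-1)}{c(1+\kappa u)^{2-m}+(1-c)(1+\kappa u)},\qquad
\eta_c=\frac{\kappa(c-1)}{ce^{-\kappa u}+1-c}.
$$
Neither denominator is affine for $c>0$, so $E_q=\{1\}$ in both families. Thus $E_q$ is always finite, and the last assertion of the theorem holds.

**Step 2: a submodel.** Let $\mu_j^0$ be the mean under $(\beta_0,\alpha_0)$, and put $\delta=\min\{1/2,1/(3\bar\mu)\}$. Shrink $\mathcal A$ and the neighborhood of $\beta_0$ until $|\mu_j'/(\mu_j^0)'-1|\le\delta/2$, and take $\Pi$ with the smaller ball as its support. Then
$$
p_j=\mu_j'-(1-\delta)(\mu_j^0)'
$$
is bounded away from zero and has integral at most $1/2$.

Let $N_j$ be the sum of two independent parts. The first is a Poisson process with mean $(1-\delta)\mu_j^0$. The second has at most one event, with sub-density $p_j$. This construction belongs to the mean model. Reveal the two parts separately. The law of the first does not depend on $(\beta,\alpha)$, so by Lemma 2 it suffices to prove completeness for the pair of single events.

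**Step 3: completeness.** Fix $x$ with $c\notin E_q$, and write $\phi=\phi_c$. The conditional mean of a square-integrable statistic of the two single events has the form
$$
\Psi(\mu_1,\mu_2)=\psi_0+\int\psi_1\,d\mu_1+\int\psi_2\,d\mu_2+B(\mu_1,\mu_2),
$$
where $B(f,g)=\iint\psi_{12}(t_1,t_2)\,df(t_1)\,dg(t_2)$ and the kernels are square integrable. The statistic is zero if all four kernels are zero.

Suppose that this mean vanishes $\Pi$-almost everywhere, and hence on $\mathcal A$. Continue analytically along segments starting at $\alpha_0$, among smooth real $A$ with values in a small open interval containing $[0,\overline A]$. This gives
$$
\Psi(u,\phi(u))=0 \tag{15}
$$
for every smooth $u$ with $u(0)=0$ and small supremum norm, whether monotone or not. Taking $u=0$ gives $\psi_0=0$.

Let $f$ be supported in $(0,s)$ and $g$ in $(s,\tau]$. Then $\phi(f+g)=\phi(f)+\phi(g)$. Applying (15) to $f+g$, $f$ and $g$ yields
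$$
B(f,\phi(g))+B(g,\phi(f))=0.
$$
Linearize in $f$ at zero. Then differentiate with respect to $g$ in a direction $h$ supported in $(s,\tau]$, at a function $g$ equal to a constant $z$ on the support of $h$. The result is
$$
\phi'(z)B(f,h)+cB(h,f)=0.
$$
By the independence of (14), $\phi'$ is not constant. Hence $B(f,h)=B(h,f)=0$.

Here $\dot f$ is any test function on $(0,s)$ with integral zero, and $\dot h$ is any test function on $(s,\tau)$. Varying $s$ shows that $\psi_{12}(t_1,t_2)$ equals a function $\psi_3(t_2)$ when $t_1<t_2$, and a function $\psi_4(t_1)$ when $t_2<t_1$. Equation (15) now reads
$$
\int_0^\tau\{\psi_1+\psi_2\phi'(u)+\psi_3\,u\phi'(u)+\psi_4\phi(u)\}\,du(t)=0.
$$

Let $u$ rise from $0$ to $z$ in a shrinking interval at a common Lebesgue point $t$ of $\psi_1,\dots,\psi_4$, and stay at $z$ afterwards. Pass to the limit and differentiate in $z$ to obtain
$$
\psi_1(t)+\psi_2(t)\phi'(z)+\psi_3(t)z\phi'(z)+\psi_4(t)\phi(z)=0
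$$
for all small $z$. By the independence of (14), all the kernels vanish. Lemma 2 completes the proof. ∎
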